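# Nearest-Neighbor Exercise Strategies for a Swing Option: With $m$ Centroids, the Best Long-Horizon Error Is of Order $(\log m)^{-4/3}$

Claude

*Autonomous unpublished manuscript*

---

**Abstract.** This article determines the approximation rate of the nearest-neighbor basis that Essis-Breton and Gaillardetz (2020) use for constrained exercise strategies. In this basis, each decision is read from the nearest of $m$ centroids for the stock path. We consider an undiscounted zero-strike swing option that can be exercised on a fixed fraction of $T$ dates. The prices follow a log-Gaussian autoregression, or are i.i.d. and nonnegative, with finite variance and a density bounded above and away from zero near the exercise threshold. For large $m$ and $T\ge C(\log m)^{8/3}$, the best strategy in the basis that respects the exercise limit almost surely has a relative error of exact order $(\log m)^{-4/3}$. The result has three parts: 1) a lower bound for all decisions that are affine on $m$ convex cells, even decisions that see the future; 2) a matching strategy, whose centroids are designed rather than sampled; 3) a larger lower bound, of order $1/\log m$, for decisions that are constant on $m$ rectangular cells. As an application, we give an option with $O((\log m)^{3/2})$ dates on which Single Pass Lookahead Search, with at least $m^2$ lookahead paths, has a relative bias of order at least $(\log m)^{-4/3}$.

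---

Numerical methods for swing options usually carry the number of remaining rights as a state variable. This is the case for regression (Meinshausen and Hambly 2004) and for quantization (Bardou, Bouthemy and Pagès 2009). Single Pass Lookahead Search (SPLS), due to Essis-Breton and Gaillardetz (2020), removes that variable from the lookahead. Each future decision is a step function on a Voronoi tessellation of the stock path, and the constraints are imposed path by path. Their convergence rate involves the size of a tessellation that reproduces the optimal strategy, and this size is left unknown. Similar decision rules appear in robust optimization (Bertsimas and Dunning 2016), where El Housni and Goyal (2018) give two-stage problems on which polynomially many pieces gain little over one piece.

We find the size needed for a given accuracy when the only constraint is an exercise limit. Over long horizons, a relative error $\epsilon$ requires $\exp(\Theta(\epsilon^{-3/4}))$ centroids per date. The obstacle is counting. The cells must track how many past prices exceeded the exercise threshold, and $m$ convex cells resolve that frequency only to within order $(\log m)^{-2/3}$. The loss is the square of this resolution. For comparison, an unrestricted strategy with independent uniform prices loses only $O(\log T)$ in total against perfect foresight (Lueker 1998, Bray 2019).

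The closest geometric work is that of De, Nadimpalli and Servedio (2023). They show that $2^{\Theta(\sqrt d)}$ halfspaces are necessary and sufficient to approximate, to small constant error, the $d$-dimensional Euclidean ball of Gaussian measure $1/2$. They also approximate the $\ell_1$-ball by testing many subsamples of the coordinates, a device used for the majority function by O'Donnell and Wimmer (2007). Our count estimator builds on that device. For Boolean functions, exponential lower bounds on exact nearest-neighbor representations are known (DiCicco, Podolskii and Reichman 2024). Here we need sharp bounds for arbitrary convex partitions, and one constraint must hold exactly across $T$ different partitions. We know of no earlier sharp rate for this problem.

## 1 A Constrained Multiple Exercise American Option

Fix $p\in(0,1)$ and let $n=\lfloor pT\rfloor$. The option price is
$$
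V=\max_X\ E\sum_{t=1}^T S_tX_t\qquad\text{s.t.}\qquad \sum_{t=1}^TX_t\le n\quad\text{a.s.},\tag{1.1}
$$
where $X_t\in\{0,1\}$ is adapted to the filtration $F_t$ of the stock. A strategy that satisfies the constraint is *admissible*. The initial price $S_0>0$ is deterministic, and the stock follows one of two models.

**Independent model.** The prices $S_1,\dots,S_T$ are i.i.d. with a law $\mu$ on $[0,\infty)$ of finite variance. There are $\theta>a>0$ such that $\mu(\theta,\infty)=p$, and on $[\theta-a,\theta+a]$ the law $\mu$ has a density bounded above and away from zero.

**Autoregressive model.** We have $\log S_t=\alpha\log S_{t-1}+\sigma W_t$, with $|\alpha|<1$, $\sigma>0$ and independent standard normal $W_t$. Here $\mu$ is the stationary law, $\theta$ solves $\mu(\theta,\infty)=p$, and $a=\theta/2$. This covers the price model of Meinshausen and Hambly (2004) on which SPLS was tested.

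All results of Sections 2 and 3 hold in both models. We write $L=\log m$. The positive constants $c$ and $C$ depend only on $p$ and the model, and may change from line to line.

Define the threshold rule and its Lagrangian value by
$$
X^*_t=\mathbf 1\{S_t>\theta\},\qquad U=\theta n+\sum_{t=1}^TE(S_t-\theta)_+ .
$$
For any random variables $X_t\in[0,1]$ we have $(S_t-\theta)_+-(S_t-\theta)X_t=|S_t-\theta|\,|X_t-X_t^*|$. Therefore
$$
U-E\sum_tS_tX_t=\sum_tE\big[|S_t-\theta|\,|X_t-X^*_t|\big]+\theta\,E\Big[n-\sum_tX_t\Big].\tag{1.2}
$$
A strategy thus pays for departures from the threshold rule and for unused rights. In particular, $V\le U\le CT$.

## 2 Nearest-Neighbor Strategies

### 2.1 Basis

A *nearest-neighbor strategy of size $m$* has, for each date $t$, a list of at most $m$ centroids in $\mathbb R^{t+1}$, each labeled $0$ or $1$. The decision $X_t$ is the label of the centroid closest to $S_{0:t}=(S_0,\dots,S_t)$ in Euclidean distance. Ties go to the first centroid in the list. Let $V_m$ be the supremum of the expected payoff over the admissible strategies of this form.

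### 2.2 Convergence

**Theorem 1.** *For $m\ge C$ and $T\ge C(\log m)^{8/3}$,*
$$
c\,(\log m)^{-4/3}\ \le\ \frac{V-V_m}{V}\ \le\ C\,(\log m)^{-4/3}.\tag{2.1}
$$

The upper bound is the subject of Section 3. The lower bound holds for a much larger class, which we now describe. All proofs are in Methods.

#### 2.2.1 Convex Cells

**Theorem 2.** *Let $m\ge C$ and $T\ge CL^{4/3}$. For each $t$, let $X_t\in[0,1]$ be a function of the whole path $S_{1:T}$ that is affine on each cell of a partition of $[0,\infty)^T$ into at most $m$ convex Borel sets. The partition may depend on $t$. With $\pi=P(\sum_tX_t>n)$,*
$$
U-E\sum_tS_tX_t\ \ge\ c\,TL^{-4/3}-C\,T\sqrt\pi\,e^{CT/L}.\tag{2.2}
$$

For an admissible strategy, the last term vanishes. The proof changes the law of the stock so that high prices become more frequent, while rare unions of cells remain rare. Under the new law, a strategy close to $X^*$ would use too many rights. The change of law comes from a dimension-free inequality.

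**Lemma 3.** *For $m\ge C$ there are probability densities $\rho_0,\rho_1$ on $[-1,1]$ with*
$$
\rho_0\le2\rho_1\le8,\qquad \int_0^1(\rho_0-\rho_1)\ge cL^{-2/3},\qquad\int\frac{\rho_0^2}{\rho_1}\le1+\frac CL,
$$
*such that, in every dimension $j$, every disjoint union $B$ of at most $m$ convex Borel sets satisfies*
$$
\rho_0^{\otimes j}(B)\le2\,\rho_1^{\otimes j}(B)^{3/5}.\tag{2.3}
$$

#### 2.2.2 Rectangular Cells

Grids, and trees that split on one price at a time, have cells that are products of intervals.

**Proposition 4.** *Let $m\ge C$ and $T\ge CL$. If $X$ is admissible and each $X_t$ is constant on the cells of a partition into at most $m$ products of intervals, then*
$$
U-E\sum_tS_tX_t\ge c\,T/L.\tag{2.4}
$$

Over long horizons, a relative error $\epsilon$ therefore needs at least $\exp(c/\epsilon)$ rectangular cells. Well-placed Voronoi cells lower the power of $1/\epsilon$ from $1$ to $3/4$, and no convex cells lower it further.

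## 3 Dyadic Repayment

### 3.1 Algorithm

The strategy follows $X^*$ and keeps approximate records of the rights used. Whenever it replaces two records by a coarser one, it repays the discrepancy by changing a few decisions near the threshold.

A *diagram of size $m$* is an ordered list of at most $m$ affine functions of the prices. Its output is the first index that attains the maximum. A quantity is *read from* the diagram if it is a function of that output. For a set $I$ of dates, write $n_I=\sum_{t\in I}X^*_t$. We denote the $L^4(P)$ norm by $\|\cdot\|_4$.

**Lemma 5.** *Let $|I|=k$, let $1\le r\le k$ be an integer, and let $1/k\le w\le a$. There is an estimate $\tilde n_I$, read from a diagram in $(S_t)_{t\in I}$ of size $\big(Cr\binom{k+r}{r}\big)^2$, such that*
$$
\|\tilde n_I-n_I\|_4\le C\Big(\frac{k}{rw}+\sqrt{kw}\Big).\tag{3.1}
$$

**Blocks.** Take a large integer $h$ and set
$$
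b=2^h,\qquad \ell=b^3,\qquad\gamma=b^{-5/4},\qquad\bar n=\lfloor(p+\gamma)\ell\rfloor,\qquad\bar d=3hb^{7/4}.
$$
Let $M=\lfloor T/b^4\rfloor$ and assume $M\ge2$. The strategy is active on the first $(M-1)b^4$ dates and does not exercise afterwards. For $0\le i\le h$, cut the active dates into consecutive *blocks of level $i$*, of length $2^i\ell$. A block of level $0$ is a *period*.

Let $v_t\in\{1,\dots,\ell\}$ be the number of dates from $t$ to the end of its period, inclusive. Put
$$
y_t=\frac{\ell}{\max(v_t,b^2)}\in[1,b],\qquad\omega_t=\frac{a\,y_t^2}{b^2}.
$$
Call $t$ *low* if $S_t\in(\theta-\omega_t,\theta]$, and *high* if $S_t\in(\theta,\theta+\omega_t]$. A period $Q$ is *regular* if $|n_Q-p\ell|\le\gamma\ell$ and it contains at least $\bar d$ low dates and at least $\bar d$ high dates.

**Records.** Each block $I$ has an integer record $\hat n_I\in[(p-\gamma)|I|,(p+\gamma)|I|]$ that depends only on the prices in $I$.

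- At level $0$, set $\hat n_Q=n_Q$ if $Q$ is regular, and $\hat n_Q=\bar n$ otherwise.
- At level $0<i<h$, apply Lemma 5 with $r=\lceil2^{-i/4}\ell\rceil$ and $w=2^{i/2}/b$. Let $\hat n_I$ be a nearest integer to $\tilde n_I$ in the allowed range.
- At level $h$, set $\hat n_I=\lfloor pb^4\rfloor$.

**Debts.** A block $I$ of level $i\ge1$, with halves $I'$ and $I''$, has the debt
$$
D_I=\hat n_{I'}+\hat n_{I''}-\hat n_I .
$$
Split $D_I$, by a fixed rule, into $2^i$ integers that differ by at most one. Charge one of them to each period of the next block of level $i$, if that block exists. Let $d_Q$ be minus the total charge of period $Q$. This number is known before $Q$ starts.

**Decisions.** In period $Q$, follow $X^*$ with the following *flips*. If $d_Q>0$, also exercise on the first $d_Q$ low dates. If $d_Q<0$, skip the first $|d_Q|$ high dates. In all cases, stop for the rest of the period once $\bar n+d_Q$ rights have been used in it.

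### 3.2 Convergence

**Theorem 6.** *For $h\ge C$, this strategy satisfies the exercise limit on every path and is a nearest-neighbor strategy of size $\exp(Cb^3)$. Its expected payoff is at least $U-C(Tb^{-4}+b^4)$. Consequently, for $m\ge C$ and all $T\ge1$,*
$$
U-V_m\le C\big(TL^{-4/3}+L^{4/3}\big),\qquad U-V\le C\sqrt T.\tag{3.2}
$$

## 4 A Swing Option with a Surrender Right

SPLS solves a new lookahead at every date and imposes the constraint only on sampled paths. Its output is therefore not bounded by $V_m$. This section shows that the error of the basis can nevertheless reach the output.

Take independent uniform prices on $[0,1]$, $p=1/2$ and $T=2\lceil L^{3/2}\rceil$. At time $0$, the holder may give up all rights for a cash amount $R$. The price is
$$
V^R=\max_X\ E\Big[RX_0+\sum_{t=1}^TS_tX_t\Big]\qquad\text{s.t.}\qquad nX_0+\sum_{t=1}^TX_t\le n .
$$
The first lookahead of SPLS takes at most $m$ centroids per date and draws $N$ independent paths, independently of the centroids. It chooses $X_0\in\{0,1\}$ and the labels to maximize the sample average payoff, subject to the constraint on each sampled path. It then implements $X_0$. The estimate $\bar V$ is the average realized payoff over repeated runs.

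**Corollary 7.** *For every $m\ge C$ there is a value of $R$ such that, for every $N\ge m^2$ and every law of the centroids,*
$$
\frac{V^R-E\bar V}{V^R}\ge c\,(\log m)^{-4/3}.\tag{4.1}
$$

The option varies with $m$, so (4.1) does not contradict consistency for a fixed option. It rules out any general guarantee with $m$ polynomial in $T$ and $1/\epsilon$ in the regime $m^2<N$ of the consistency statement for SPLS.

## 5 Conclusion

For a long-horizon swing option in either price model, the best admissible nearest-neighbor strategy has a relative error of order $(\log m)^{-4/3}$. Moving the centroids, using other convex cells, or making the decision affine on each cell cannot improve this order. A polynomial rate requires a different input or a different kind of cell. The number of remaining rights is the obvious input to add.

The matching strategy uses designed centroids, whose time-zero coordinate need not equal $S_0$. We do not claim that sampled centroids attain the rate. We also make no claim about the dual estimate of Essis-Breton and Gaillardetz.

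## 6 Methods

Numbers in the subsection titles refer to the statements being proved.

### 6.1 Properties of the Stock

We use three properties of the two models. Write $\mu(f)=\int f\,d\mu$.

**(P1)** If the functions $f_t$ take values in $[0,1]$ and $\sum_t\mu(f_t)\le s$, then for $z>0$,
$$
P\Big(\Big|\sum_t\big(f_t(S_t)-\mu(f_t)\big)\Big|\ge z\Big)\le Ce^{-c\min(z^2/s,\;z)}.
$$

**(P2)** We have $ES_t^2\le C$, and $P(|S_t-\theta|\le z\mid F_{t-1})\le Cz$ for all $z>0$.

**(P3)** There is a $\sigma$-algebra $\mathcal G_0$ given which the prices are independent, with the following property. Call a date *good* if its conditional law dominates $c$ times Lebesgue measure on $[\theta-a,\theta+a]$. The expected number of good dates is at least $cT$.

In the independent model, (P1) is Bernstein's inequality and the other two are immediate.

Consider the autoregressive model. Property (P2) holds because $\log S_t$ is Gaussian with bounded mean and variance, and has a bounded conditional density. For (P3), condition on the prices at even dates. The log-prices at odd dates are then independent and Gaussian. Their variances take at most two positive values, and their means are linear in the neighboring log-prices. For each odd date, those neighbors lie in $[-C,C]$ with probability at least $1/2$, and the date is then good.

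For (P1) we use the inequality of Klein, Landau and Shucker (1982). It states that a centered stationary Gaussian sequence $Y$ with $u=\sum_{t\in\mathbb Z}|EY_0Y_t|/EY_0^2<\infty$ satisfies $E\prod_tg_t(Y_t)\le\prod_t\|g_t(Y_0)\|_u$ for any finitely many measurable $g_t\ge0$. Here $u=(1+|\alpha|)/(1-|\alpha|)$.

The law of $S_{1:T}$ has a bounded density with respect to the stationary law. This density is the ratio of the $N(\alpha\log S_0,\sigma^2)$ and $N(0,\sigma^2/(1-\alpha^2))$ densities at $\log S_1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$
E\exp\Big(\lambda\sum_t\big(f_t(S_t)-\mu(f_t)\big)\Big)\le Ce^{u\lambda^2s}\qquad\text{for }|\lambda|\le1/u .
$$
Markov's inequality gives (P1).

### 6.2 Unions of Convex Cells (2.3)

All constants in this subsection are absolute.

**Step 1. Three densities.** Fix a smooth even probability density $\xi$, supported on $[-1,1]$ and positive inside, and write $\xi_s(x)=\xi(x/s)/s$. Fix a smooth function $\eta$ supported in $[-\frac12,\frac12]$ with $\eta'(0)=-1$. For small $\kappa,w>0$, define on $[-1,1]$
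$$
\chi=w^3(\xi_{1/2}-\xi_w),\qquad\phi(x)=\kappa w\,\eta''(x/w),
$$
$$
\rho_0(x)\propto4-x^2-\sqrt{x^2+w^2},\qquad\rho_1=\rho_0-\chi-\phi,\qquad\rho_2=\rho_0-2\chi+2\phi .
$$
Here $\rho_0$ is normalized to be a probability density, so $\frac15\le\rho_0\le2$. We fix $\kappa$ small enough that the following hold for all sufficiently small $w$.

(a) *The functions $\rho_1$ and $\rho_2$ are concave probability densities between $\rho_0/2$ and $2\rho_0$.* Indeed, $\chi$ and $\phi$ have integral zero and are $O(w)$. Concavity follows from
$$
-\rho_0''\ge c+\frac cw\mathbf 1\{|x|\le w\},\qquad|\chi''|+|\phi''|\le Cw^3+C\Big(1+\frac\kappa w\Big)\mathbf 1\{|x|\le w\},
$$
where $c$ and $C$ do not depend on $\kappa$.

(b) *We have $\chi\pm\phi=G_\pm''$, where $G_\pm$ is smooth, is supported in $[-\frac12,\frac12]$, and satisfies $0\le G_\pm\le Cw^3$.* To see this, let $Z$ have density $\xi$ and put
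$$
G(x)=E(x-Z/2)_+-E(x-wZ)_+ .
$$
The map $s\mapsto E(x-sZ)_+$ is even and convex, so $G\ge0$. Also $G$ vanishes outside $[-\frac12,\frac12]$, is 1-Lipschitz, and has $G(0)=(\frac12-w)EZ_+$. Hence $G\ge c$ on $[-w,w]$. Take $G_\pm(x)=w^3\big(G(x)\pm\kappa\eta(x/w)\big)$.

(c) *We have $\chi+15\phi^2\le Cw^3$ everywhere.* On the support of $\phi$ we have $w^3\xi_w\ge cw^2$, while $\phi^2\le C\kappa^2w^2$.

(d) *We have $\int_0^1(\rho_0-\rho_1)=\kappa w^2$ and $\int\rho_0^2/\rho_1\le1+Cw^3$.* The first equality uses that $\chi$ is even. The second follows from $\int\rho_0^2/\rho_1=1+\int(\chi+\phi)^2/\rho_1$.

**Step 2. Nearly constant functions.** Let $f\ge0$ be log-concave on $[-1,1]$, and put $H(f)=\int_{-1}^1(\sqrt f-1)^2$. We claim that, for an absolute $\epsilon_0>0$,
$$
H(f)\le\epsilon_0\quad\Longrightarrow\quad\int(\chi\pm\phi)f\le Cw^3H(f).\tag{6.1}
$$
Each of the intervals $(-1,-\frac78)$, $(-\frac58,-\frac12)$, $(\frac12,\frac58)$ and $(\frac78,1)$ contains a point where $(\sqrt f-1)^2\le8H(f)$. At these four points, $|\log f|\le C\sqrt{H(f)}$. Between the two inner points, concavity places the slopes of $\log f$ between the slopes of the two outer chords. Thus $\log f$, and hence $\sqrt f$, is $C\sqrt{H(f)}$-Lipschitz there.

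For $|x|\le\frac12$ and small $y$, log-concavity now gives
$$
f(x+y)+f(x-y)-2f(x)\le\Big(\sqrt{f(x+y)}-\sqrt{f(x-y)}\Big)^2\le CH(f)\,y^2 .
$$
Multiply by $G_\pm(x)/y^2$, integrate, move the second difference onto $G_\pm$, and let $y\to0$. This proves (6.1).

**Step 3. An inequality in one dimension.** Let $\tau=C_0w^3$, where the large constant $C_0$ is chosen below and $w$ is small enough that $\tau\le\frac1{10}$. Put $\beta_1=\frac23(1-\tau)$ and $\beta_2=\frac13(1-\tau)$. We claim that all bounded log-concave $f,g\ge0$ satisfy
$$
\int f^{\beta_1}g^{\beta_2}\rho_0\le\Big(\int f\rho_1\Big)^{\beta_1}\Big(\int g\rho_2\Big)^{\beta_2}.\tag{6.2}
$$
This is trivial if an integral on the right vanishes. Otherwise, scale so that both equal $1$. By (a), $\int f$ and $\int g$ are then at most $10$.

Let $\Lambda=\beta_1f+\beta_2g+\tau-f^{\beta_1}g^{\beta_2}$. As in Aldaz (2009), the bound $f^{\beta_1}g^{\beta_2}\le(\beta_1\sqrt f+\beta_2\sqrt g+\tau)^2$ gives
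$$
\Lambda\ge\beta_1\beta_2(\sqrt f-\sqrt g)^2+\beta_1\tau(\sqrt f-1)^2+\beta_2\tau(\sqrt g-1)^2 .
$$
Therefore
$$
\int\Lambda\rho_0\ge\frac1{30}\int(\sqrt f-\sqrt g)^2+\frac\tau{30}\big(H(f)+H(g)\big).\tag{6.3}
$$
Since $\beta_1=2\beta_2$, the left side of (6.2) equals $1+\beta_1A-\int\Lambda\rho_0$, where
$$
A=\int(\chi+\phi)f+\int(\chi-\phi)g .
$$
It suffices to bound $A$ by the right side of (6.3).

If $H(f)$ and $H(g)$ are both at most $\epsilon_0$, this follows from (6.1) for $C_0$ large. Otherwise, use the pointwise bound
$$
\phi\cdot(f-g)\le\tfrac1{30}(\sqrt f-\sqrt g)^2+15\phi^2(f+g).
$$
Together with (c), it gives $A\le\frac1{30}\int(\sqrt f-\sqrt g)^2+Cw^3$. The last term is at most $\tau\epsilon_0/30$ for $C_0$ large. This proves (6.2).

**Step 4. All dimensions.** We use the induction familiar from the Prékopa–Leindler inequality. Prékopa's theorem (1973) states that integrating a log-concave function over some of its variables leaves a log-concave function of the others.

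Let $f,g$ be bounded and log-concave on $[-1,1]^j$. Apply (6.2) in the last variable. The resulting functions $\int f(\cdot,x)\rho_1(x)\,dx$ and $\int g(\cdot,x)\rho_2(x)\,dx$ are log-concave, by (a) and Prékopa's theorem. By induction, (6.2) holds for the product densities in every dimension, with the same exponents.

Apply it with $f=g=\mathbf 1_K$ for each convex piece $K$ of $B$, and sum. Hölder's inequality with weights $\beta_1,\beta_2,\tau$ gives
$$
\rho_0^{\otimes j}(B)\le\rho_1^{\otimes j}(B)^{\beta_1}\,\rho_2^{\otimes j}(B)^{\beta_2}\,m^\tau .
$$
Choose $w$ so that $\tau=1/(2L)$. Then $m^\tau<2$ and $\beta_1\ge3/5$, which proves (2.3). The other assertions of Lemma 3 follow from (a) and (d). ∎

### 6.3 Lower Bound for Convex Cells (2.2)

**Step 1. The change of law.** Let $\nu_0,\nu_1$ be the images of $\rho_0,\rho_1$ under $x\mapsto\theta+ax$. Since $\rho_1\le4$, the conditional law of each good date in (P3) is a mixture in which $\nu_1$ has a fixed weight $c>0$. Enlarge the probability space by independent coins that select the mixture components. Let $J$ be the set of good dates at which $\nu_1$ is selected.

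Let $\mathcal G$ be generated by $\mathcal G_0$, by $J$ and by the prices outside $J$. Then $E|J|\ge cT$. Given $\mathcal G$, the prices in $J$ are i.i.d. with law $\nu_1$. Define
$$
\frac{d\tilde P}{dP}=\prod_{t\in J}\frac{d\nu_0}{d\nu_1}(S_t).
$$
The measure $\tilde P$ agrees with $P$ on $\mathcal G$, and under it the prices in $J$ are conditionally i.i.d. with law $\nu_0$. By the Cauchy–Schwarz inequality and Lemma 3,
$$
\tilde\pi:=\tilde P\Big(\sum_tX_t>n\Big)\le\sqrt\pi\,e^{CT/L}.
$$

**Step 2. The strategy must skip many high prices.** Put $\Delta=T^{-1}E|J|\int_0^1(\rho_0-\rho_1)$, so that $cL^{-2/3}\le\Delta\le1$. By (P1) and $T\ge CL^{4/3}$,
$$
\tilde E\sum_tX_t^*=E\sum_tX_t^*+T\Delta\ge pT-C\sqrt T+T\Delta\ge n+T\Delta/2 .
$$
On the other hand, $\tilde E\sum_tX_t\le n+T\tilde\pi$. Hence
$$
\sum_t\tilde E\big[X_t^*(1-X_t)\big]\ge T(\Delta/2-\tilde\pi).\tag{6.4}
$$

**Step 3. The cost under the true law.** Define
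$$
q_t=E[1-X_t\mid\mathcal G,S_t],\qquad e_t=E\big[(S_t-\theta)_+(1-X_t)\big].
$$
Given $\mathcal G$ and $S_t$, each event $\{X_t\le y\}$ is a disjoint union of at most $m$ convex sets in the coordinates $J\setminus\{t\}$. Apply (2.3), integrate over $y\in[0,1]$, and use Jensen's inequality. This gives
$$
\tilde E[1-X_t\mid\mathcal G,S_t]\le2q_t^{3/5}.
$$
On the $\sigma$-algebra generated by $\mathcal G$ and $S_t$, the density of $\tilde P$ is at most $2$. Thus $\tilde E[X_t^*(1-X_t)]\le4E[X_t^*q_t^{3/5}]$.

For $q\in[0,1]$ and $y>0$ we have $q^{3/5}\le qy+\min(1,y^{-3/2})$, as one sees by comparing $q$ with $y^{-5/2}$. On $\{S_t>\theta\}$, take $y=(S_t-\theta)/z$ with $z>0$. By (P2),
$$
E\min\Big(1,\frac{z^{3/2}}{|S_t-\theta|^{3/2}}\Big)\le\int_0^1Cz\,u^{-2/3}\,du\le Cz .
$$
For some constant $C_1\ge1$, it follows that
$$
\tilde E\big[X_t^*(1-X_t)\big]\le4e_t/z+C_1z .
$$
Choose $z=\Delta/(4C_1)$ and use (6.4). We obtain $\sum_te_t\ge cT\Delta^2-CT\tilde\pi$. By (1.2), the left side of (2.2) is at least $\sum_te_t-\theta T\pi$, and the result follows. ∎

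### 6.4 Lower Bound for Rectangular Cells (2.4)

Let $\delta=(8L)^{-1/2}\le\frac14$. On $[-1,1]$ take
$$
\rho_0=\tfrac12,\qquad\rho_1=\tfrac12(1-\delta\operatorname{sgn}x),\qquad\rho_2=\tfrac12(1+2\delta\operatorname{sgn}x).
$$
Let $A$ be an interval with $\rho_0(A)=z>0$, and let $u$ be the $\rho_0$-average of $\operatorname{sgn}x$ on $A$. Then $|u|\le\min(1,(1-z)/z)$, so $u^2\le2(1-z)\le2\log(1/z)$. Also
$$
(1-\delta u)^2(1+2\delta u)\ge1-4\delta^2u^2\ge e^{-6\delta^2u^2}.
$$
Hence $\rho_1(A)^{2/3}\rho_2(A)^{1/3}\ge\rho_0(A)^{1+4\delta^2}$.

This inequality multiplies over the sides of a rectangular cell. Summing as in Step 4 of Section 6.2, with $\tau=4\delta^2/(1+4\delta^2)\le1/(2L)$, proves (2.3) for disjoint unions of at most $m$ such cells. Now $\int_0^1(\rho_0-\rho_1)=\delta/2$. The argument of Section 6.3 therefore applies with $\Delta\ge cL^{-1/2}$, $T\ge CL$ and $\pi=\tilde\pi=0$. ∎

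### 6.5 Count Estimate (3.1)

**Step 1. Diagrams.** We use three elementary facts.

(i) The joint output of two diagrams of sizes $m_1$ and $m_2$ is read from one diagram of size $m_1m_2$. List the pairwise sums of their functions in lexicographic order.

(ii) For $z_1<z_2<z_3$, the diagram $(0,\ x-z_1,\ 2x-z_1-z_2,\ 3x-z_1-z_2-z_3)$ tells which of $(-\infty,z_1]$, $(z_1,z_2]$, $(z_2,z_3]$ and $(z_3,\infty)$ contains $x$.

(iii) A diagram $(\langle a_i,S_{1:t}\rangle+c_i)_{i\le m}$ is realized by $m$ centroids in $\mathbb R^{t+1}$. Take the centroids $(S_0+z_i,a_i)$, with $z_i^2=K-|a_i|^2-2c_i$ and $K$ large. The squared distance from $S_{0:t}$ to centroid $i$ is
$$
|S_{1:t}|^2+K-2\big(\langle a_i,S_{1:t}\rangle+c_i\big).
$$
This use of a constant coordinate is standard; see DiCicco, Podolskii and Reichman (2024).

**Step 2. An exponential average.** For $z\in\{\theta,\theta+w\}$, let
$$
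Z_z=\frac1k\sum_{t\in I}e^{(z-S_t)_+}\in[1,e^z].
$$
We apply the Gumbel representation of a partition function (see Hazan and Jaakkola 2012) to the $r$-th power of this sum. Take independent variables $\Gamma_A$, $A\in I^r$, with distribution function $\exp(-e^{-x})$ and independent of the stock. Set
$$
\Phi=\max_{A\in I^r}\Big(\Gamma_A+\sum_{u=1}^r(z-S_{A_u})_+\Big)-r\log k .
$$
Multiplying distribution functions shows that, given the prices, $\Gamma=\Phi-r\log Z_z$ again has distribution function $\exp(-e^{-x})$.

For fixed $(\Gamma_A)$, expand the positive parts. This writes $\Phi$ as a maximum of affine functions whose slopes are nonpositive integer vectors of $\ell_1$-norm at most $r$. Keep the largest intercept for each slope. At most $\binom{k+r}r$ functions $\varphi_i$ remain.

Consider the diagram of all functions $j\varphi_i-j^2/2$, with integers $0\le j\le\lceil rz\rceil$. The winning $j$ maximizes $j\Phi-j^2/2$, so it is a nearest point to $\Phi$ in $\{0,\dots,\lceil rz\rceil\}$. Since $r\log Z_z\in[0,rz]$, we get $|j-r\log Z_z|\le|\Gamma|+\frac12$. The estimate $\tilde Z_z=e^{j/r}$ therefore satisfies
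$$
\|\tilde Z_z-Z_z\|_4\le C/r,
$$
where the norm also averages over $(\Gamma_A)$.

**Step 3. The count.** The function
$$
\psi(x)=\frac{e^we^{(\theta-x)_+}-e^{(\theta+w-x)_+}}{e^w-1}
$$
equals $0$ for $x\le\theta$, equals $1$ for $x\ge\theta+w$, and lies in $[0,1]$. Put $\zeta(x)=\mathbf 1\{x>\theta\}-\psi(x)$. Then $0\le\zeta\le1$ and $\mu(\zeta)\le Cw$. Define
$$
\tilde n_I=k\,\frac{e^w\tilde Z_\theta-\tilde Z_{\theta+w}}{e^w-1}+k\,\mu(\zeta).
$$
In $L^4$, the first term is within $Ck/(rw)$ of $\sum_{t\in I}\psi(S_t)$. By (P1) and $kw\ge1$, the second is within $C\sqrt{kw}$ of $\sum_{t\in I}\zeta(S_t)$. By Fubini's theorem, some fixed values of the Gumbel variables satisfy (3.1). Fact (i) gives the size. ∎

### 6.6 Dyadic Repayment (3.2)

Throughout, $h$ is large.

**Step 1. Admissibility.** The ranges of the records give $|D_I|\le2\gamma|I|$. Hence $|d_Q|\le h(2\gamma\ell+1)\le\bar d$, and $0\le\bar n+d_Q\le2\ell$.

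In a regular period there are enough low and high dates for all the flips. The flipped rule then uses $n_Q+d_Q\le\bar n+d_Q$ rights, so the stopping clause removes no exercise. Exactly $\hat n_Q+d_Q$ rights are used. In an irregular period, the number used lies between $0$ and $\bar n+d_Q=\hat n_Q+d_Q$.

Every debt is charged, except that of the last block $I_i$ of each level $i\ge1$. The records telescope, so
$$
\sum_Q(\hat n_Q+d_Q)=(M-1)\lfloor pb^4\rfloor+\sum_{i=1}^hD_{I_i},\qquad\Big|\sum_{i=1}^hD_{I_i}\Big|\le4\gamma b^4\le pb^4 .\tag{6.5}
$$
The number of exercises is thus an integer at most $pMb^4\le pT$, on every path.

**Step 2. Size.** For $t\in Q$, the decision $X_t$ is determined by $d_Q$ and by the position of each $S_s$, with $s\in Q$ and $s\le t$, relative to $\theta-\omega_s$, $\theta$ and $\theta+\omega_s$. By (i) and (ii), these positions are read from a diagram of size $4^\ell$. The same holds for any record of level $0$.

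The number $d_Q$ depends on at most three records of each level, all from earlier dates. Records of level $h$ are constant. At level $0<i<h$ we have $k/r\le2^{5i/4}$, so the logarithm of the size in Lemma 5 is at most
$$
2\log(Cr)+2r\log\frac{e(k+r)}r\le C(1+i)\,2^{-i/4}\ell .
$$
These terms sum to at most $C\ell$. By (i) and (iii), $\exp(Cb^3)$ centroids suffice.

**Step 3. The debts are small.** We have $\gamma^2\ell=\sqrt b$. The last $b^2$ dates of a period have $\omega_t=a$, and $\bar d=o(b^2)$. By (P1), a period is irregular with probability at most $Ce^{-c\sqrt b}$. The same bound holds for the probability that a given block $I$ has $n_I$ outside its allowed range.

At levels $0<i<h$, if $n_I$ is in that range then $|\hat n_I-n_I|\le2|\tilde n_I-n_I|$. At every level, $|\hat n_I-n_I|\le b^4$. Using (3.1) at the intermediate levels and (P1) at level $h$, we obtain
$$
\|\hat n_I-n_I\|_4\le C\,2^{3i/4}b\quad(0\le i<h),\qquad\|\hat n_I-n_I\|_4\le Cb^2\quad(i=h).
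$$
Since $n_I=n_{I'}+n_{I''}$, the debts satisfy the same bounds. A period receives a fraction $2^{-i}$ of at most one debt of level $i$, up to rounding. Therefore
$$
\|d_Q\|_4\le Cb\sum_{i<h}2^{-i/4}+Cb+h\le Cb .\tag{6.6}
$$

**Step 4. The cost of flips.** For $t\in Q$, let $A_t\in F_{t-1}$ be the event that the number of earlier low dates in $Q$, or the number of earlier high dates in $Q$, is less than $|d_Q|$. A flip at $t$ requires both $A_t$ and $|S_t-\theta|\le\omega_t$.

We claim that $P(A_t)\le Cy_t^{-4}$. This is trivial for $y_t<2$. Otherwise, put $u=\ell/y_t=\max(v_t,b^2)\le\ell/2$. The $u$ dates $s\in Q$ with $u<v_s\le2u$ precede $t$ and have $\omega_s\ge\omega_t/4$. On each side of $\theta$, the $\mu$-masses of their windows sum to at least $cu\,y_t^2/b^2=cby_t$. By (P1) and (6.6),
$$
P(A_t)\le P\big(|d_Q|\ge cby_t/2\big)+Ce^{-c'by_t}\le Cy_t^{-4}
$$
for some constant $c'>0$.

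In a regular period, $X_t$ differs from $X_t^*$ only at flips. Use (P2) for the flips and the Cauchy–Schwarz inequality for an irregular period. At every active date,
$$
E\big[|S_t-\theta|\,|X_t-X_t^*|\big]\le C\omega_t^2y_t^{-4}+Ce^{-c\sqrt b}\le Cb^{-4}.
$$
The at most $2b^4$ inactive dates contribute at most $Cb^4$ in total.

**Step 5. Unused rights.** The sum in (6.5) is at least $n-C(b^4+M)$. Each irregular period falls short of its term in that sum by at most $2\ell$. Hence
$$
E\Big[n-\sum_tX_t\Big]\le C(b^4+Tb^{-4})+CTe^{-c\sqrt b}.
$$
Identity (1.2) now bounds the loss relative to $U$ by $C(Tb^{-4}+b^4)$. If $M<2$, never exercising satisfies the same bound, since $U\le CT$.

For the first part of (3.2), take the largest $b=2^h$ for which the size in Step 2 is at most $m$. Then $b^3$ is of order $L$. For the second part, take $b^4$ of order $\sqrt T$; the claim is trivial for bounded $T$. ∎

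### 6.7 Sharp Rate (2.1)

Voronoi cells are convex under our tie-breaking rule. By (2.2) with $\pi=0$, and by (3.2),
$$
cTL^{-4/3}-C\sqrt T\le V-V_m\le C\big(TL^{-4/3}+L^{4/3}\big).
$$
For $T\ge CL^{8/3}$ with $C$ large, both sides are of order $TL^{-4/3}$. Finally, $\theta n-C\sqrt T\le V\le CT$, so $V$ is of order $T$. ∎

### 6.8 Bias of the Lookahead Search (4.1)

Here $\theta=1/2$ and $U=3T/8$. We first bound the price with the budget-ratio rule analyzed by Bray (2019). With $j$ rights and $v$ dates left, put $x=j/v$ and exercise if $S_t>1-x$. The conditional expected gain is $x-x^2/2$.

The ratio $x$ is a martingale in $[0,1]$ that starts at $1/2$. For $v\ge2$, its next increment has conditional variance at most $1/(4(v-1)^2)$. With $v$ dates left, its variance is therefore at most $1/(2v)$. Summing the gains gives
$$
V^R\ge V\ge U-(1+\log T)/4 .
$$

Let $g=cTL^{-4/3}$ be the first term on the right of (2.2), and put $R=U-g/2$. Note that $g$ is of order $L^{1/6}$, so $\log T=o(g)$.

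Condition on the centroids. There are at most $2^{mT}$ labelings with $X_0=0$, and they are of two kinds.

- If the violation probability $\pi$ exceeds $m^{-1/2}$, the labeling is feasible on all $N$ paths with probability at most $e^{-m^{3/2}}$.
- If $\pi\le m^{-1/2}$, the last term of (2.2) is at most $CTm^{-1/4}e^{C\sqrt L}\le1$. The expected payoff is then at most $U-g+1$. By Hoeffding's inequality, the sample average exceeds $U-g+2$ with probability at most $e^{-2m^2/T^2}$.

Take a union bound. For large $m$, with probability at least $1-1/m$, every labeling with $X_0=0$ that is feasible on the sample has an average payoff of at most $U-g+2<R$. On that event, SPLS surrenders. Every run pays at most $T$, so $E\bar V\le R+T/m$. It follows that $V^R-E\bar V\ge g/4$ for large $m$. Since $V^R\le T$, this proves (4.1). ∎
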